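# On performance of the Pure Greedy Algorithm on typical supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dictionaries of $N$ unit vectors in $\mathbb R^d$ with coherence at most $c/\log^3N$ and upper frame bound $O(N/d)$. For every sparsity up to $cd/\log^5N$ we prove an additive-type Lebesgue inequality for the Pure Greedy Algorithm (PGA). It holds for all but a fraction $1/N$ of the supports, and for all signals simultaneously. For all but a fraction $1/N$ of the orderings of the atoms, PGA also matches the rate $m^{-r}$ of approximation by the first $m$ atoms throughout this range, for every $r<r_*=0.8655\ldots$. We then construct dictionaries of the same class in which most supports carry a signal that is difficult for some realization of PGA. They show that neither $r_*$ nor the limiting exponent in the Lebesgue inequality can be increased.

## 1. Introduction

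The subject of this paper is the Pure Greedy Algorithm (PGA), known in signal processing as Matching Pursuit and in statistics as $L_2$-Boosting. It is the simplest greedy method, and for general dictionaries it *saturates*: DeVore and Temlyakov [3] found a combination of two atoms whose residuals decay no faster than $n^{-1/2}$.

Temlyakov and Zheltov [15] discovered that small coherence $M$ postpones saturation. PGA then follows any polynomial rate of best approximation for almost $1/M$ steps. However, a dictionary of at least $2d$ atoms in $\mathbb R^d$ has $M\ge(2d)^{-1/2}$, so this covers at most $O(\sqrt d)$ steps.

For convex relaxation, the square-root barrier is overcome by discarding a small fraction of supports and sign patterns, as shown by Tropp [16] and by Candès and Plan [1]. Schnass [13] did the same for the Orthogonal Greedy Algorithm, assuming random signs and decaying coefficients. We ask how PGA behaves on typical supports of nearly linear size, with no assumption on the coefficients.

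We give three results. Section 2 contains a Lebesgue-type inequality for typical supports. Section 3 shows that on typical signals PGA matches every rate of order below $r_*=0.8655\ldots$. Section 4 shows that the limiting exponents in both results are sharp. The upper bounds are proved in Section 5.

Throughout, $\mathcal D=\{\varphi_1,\dots,\varphi_N\}$, $N\geq 2$, consists of unit vectors spanning $H=\mathbb R^d$, and $\Phi$ is the matrix with these columns. We use two parameters:
$$M=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|,\qquad \rho=\|\Phi\|^2/N .$$
Always $\rho\ge1/d$, with equality for tight frames. For an index set $T$, let $P_T$ be the orthogonal projection onto $\operatorname{span}\Phi_T$, and put
$$P_T^\perp=I-P_T,\qquad \sigma_T(f)=\|P_T^\perp f\|,\qquad \sigma_m(f)=\min_{|T|=m}\sigma_T(f).$$
We write $|w|_*=\max_j|\langle w,\varphi_j\rangle|$ and $L=\log N$, where $\log$ has base 2.

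PGA proceeds as follows.

> Start with $f_0=f$. For $k=0,1,\dots$:
>
> choose $j_k$ with $|\langle f_k,\varphi_{j_k}\rangle|=\lambda_k:=|f_k|_*$;
>
> set $f_{k+1}=f_k-\langle f_k,\varphi_{j_k}\rangle\varphi_{j_k}$.

We call $\lambda_k$ the *level* at time $k$. Note that
$$\|f_{k+1}\|^2=\|f_k\|^2-\lambda_k^2,\qquad \lambda_{k+1}\le2\lambda_k,\qquad\lambda_k\to0 .$$
Different choices in case of ties give different *realizations*. Our upper bounds hold for all of them.

## 2. Lebesgue-type inequalities for PGA

The exponents below come from the function
$$\chi(\gamma)=\min_{x\ge1}\gamma\,(x-1+x^{-\gamma-1}).$$
The minimum is attained at $x=(1+\gamma)^{1/(2+\gamma)}$, and $\chi$ increases on $(0,2]$. Let $\gamma_*=1.1523\ldots$ solve $\chi(\gamma)=1$, and let $x_*=1.275\ldots$ be the corresponding minimizer. Put
$$\alpha_*=\frac{\gamma_*}{2(2+\gamma_*)}=0.1827\ldots,\qquad r_*=\frac12+2\alpha_*=0.8655\ldots$$

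For arbitrary dictionaries, the estimates of [3, 8] were improved by Sil'nichenko [14]. Klusowski and Siegel [7], refining a construction of Livshitz [10], proved that his exponent is final.

**Theorem 1** ([14, 7]). *If $\alpha<\alpha_*$, then $\|f_n\|\le C_\alpha n^{-\alpha}$ for every dictionary in a Hilbert space and every $f$ in the closed convex hull of $\pm\mathcal D$. This is false for $\alpha>\alpha_*$.*

For incoherent dictionaries, Gribonval and Vandergheynst [4] proved exponential convergence on signals of sparsity below $\frac12(1+1/M)$. Temlyakov and Zheltov obtained the following bound, which they named an additive-type Lebesgue inequality.

**Theorem 2** ([15]). *If $m\le1/(2M)$, then $\|f_m\|^2\le\sigma_m(f)^2+9Mm\|f\|^2$ for all $f$.*

The restriction $m=O(1/M)$ also appears in Livshitz's Lebesgue inequality for the orthogonal algorithm [11]. Larger sparsities were treated for PGA by Luo, Spindler and Kück [12], assuming that *all* subdictionaries of the relevant size are well conditioned. That assumption can fail at size $O(\sqrt d)$ even for spikes and sines.

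Our assumptions are only
$$M\le\frac{c}{\log^3N},\qquad m\le\frac{c}{\rho\log^5N}. \tag{1}$$

**Theorem 3** (Additive-type Lebesgue inequality on typical supports). *For every $0<\alpha<\alpha_*$ there are $c,C>0$ with the following property. Under (1), all but a fraction $1/N$ of the sets $T$ of size $m$ satisfy*
$$\|f_n\|\le C\sigma_T(f)+\Big(e^{-cn/m}+C\,(m\rho\log^4N)^{\frac12+\alpha}\Big(\frac mn\Big)^{\alpha}\Big)\|f\|$$
*for all $f\in H$ and all $n\ge1$.*

For a tight frame, $m$ may be as large as $cd/\log^5N$, even when $1/M$ is only polylogarithmic. The signal may be chosen after $T$. If a best $m$-term approximant of $f$ has a non-exceptional support, the first term is $C\sigma_m(f)$.

The difficulty is that PGA may select atoms outside $T$. It may do so repeatedly, and these atoms may be linearly dependent. The proof makes no use of their conditioning.

## 3. Saturation on typical signals

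For an ordering $\pi$ of the dictionary, let $\sigma_s^\pi(f)$ be the distance from $f$ to the span of the first $s$ atoms. In particular, $\sigma_0^\pi(f)=\|f\|$.

**Theorem 4.** *For every $0<r<r_*$ there are $c,C>0$ with the following property. Under (1), for all but a fraction $1/N$ of the orderings $\pi$, every signal with*
$$\sigma^\pi_s(f)\le(s+1)^{-r},\qquad 0\le s\le m,$$
*satisfies*
$$\|f_n\|\le Cn^{-r},\qquad 1\le n\le m .$$

The norm of a tail of an expansion is at most $\|\Phi\|$ times the $\ell^2$ norm of its coefficients. This gives a more concrete statement.

**Corollary 5.** *For the same $r$, $m$ and $\pi$, every signal $f=\sum_jx_j\varphi_{\pi(j)}$ with $|x_j|\le j^{-r-1/2}$ satisfies $\|f_n\|\le C\|\Phi\|\,n^{-r}$ for $1\le n\le m$.*

For a union of two incoherent orthonormal bases, PGA thus beats the limit $n^{-1/2}$ on typical signals for $cd/\log^5d$ steps.

Here is an informal explanation of the value $r_*$. The signal requires about $s=\theta^{-1/(r+1/2)}$ steps at levels above $\theta$. These steps provoke about $\rho s^2$ wrong choices. Correcting old mistakes is a worst-case problem, whose cost grows like $\theta^{-1/(\alpha_*+1/2)}$. Old mistakes outgrow new ones exactly when $r+\frac12>2(\alpha_*+\frac12)$.

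## 4. An incoherent dictionary whose typical supports are difficult for PGA

**Theorem 6.** *Let $\alpha>\alpha_*$ and $r>r_*$. There are $\varepsilon,C>0$ and, for infinitely many $d$, a dictionary in $\mathbb R^d$ and integers $m,n$ such that*
$$N\le2d,\qquad M\le d^{-1/2},\qquad\rho\le C/d,\qquad md^{\varepsilon}\le n\le d^{1-\varepsilon},$$
*and the following holds. For all but a fraction $o(1)$ of the sets $T$ of size $m$, there are a nonzero $f\in\operatorname{span}\Phi_T$ and a realization of PGA with*
$$\|f_n\|\ge d^{\varepsilon}\max\Big\{(m\rho)^{\frac12+\alpha}\Big(\frac mn\Big)^\alpha,\ \Big(\frac mn\Big)^r\Big\}\|f\| .$$

Hence Theorem 3 is false for $\alpha>\alpha_*$. Taking for $T$ the first $m$ atoms of an ordering and normalizing $\|f\|=m^{-r}$, we see that Theorem 4 is false for $r>r_*$. The signal here is adapted to $T$. We make no claim of sharpness for random coefficients, and none about the endpoint exponents.

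We first build a slow sequence of residuals. Prescribing the residuals in advance is the approach of [10, 7]. In the incoherent setting we can do it by writing down their Gram matrix.

**Lemma 7.** *For each large integer $h$ there is $\gamma=\gamma_h$, with $\gamma_h\to\gamma_*$, for which the following holds. Put*
$$\beta=(1+1/h)^{\frac1{\gamma+2}},\quad\gamma'=\frac{1-\beta^{-\gamma}}{\beta-1},\quad t_k=\beta^k,\quad\ell_k=t_{k+1}-t_k,\quad\Lambda_k=\gamma't_k^{-\gamma-1}.$$
*For every $K$ there are vectors $y_0,\dots,y_K$ with $\|y_k\|^2=t_k^{-\gamma}$ whose differences $\Delta_k=y_k-y_{k+1}$ satisfy*
$$\|\Delta_k\|^2=\langle y_k,\Delta_k\rangle=\Lambda_k\ell_k,\qquad|\langle y_j,\Delta_k\rangle|\le\Lambda_j\ell_k,\qquad|\langle y_j,y_0\rangle|\le\Lambda_j \tag{2}$$
*for all $j\le K$ and $k<K$.*

*Proof.* Consider the minimum of $\gamma'(x-1+x^{-\gamma-1})$ over the grid $x\in\{1,\beta,\beta^2,\dots\}$. It is continuous in $\gamma$ and tends to $\chi(\gamma)$ uniformly near $\gamma_*$. So we can choose $\gamma_h\to\gamma_*$ for which it equals 1. It is attained at a grid point $x_h\to x_*$. Define
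$$F(x)=\begin{cases}1-\gamma'(x-1),&1\le x\le x_h,\\ \gamma'x^{-\gamma-1},&x\ge x_h.\end{cases}$$
This function is continuous, and at all grid points
$$1-\gamma'(x-1)\le F(x)\le\gamma'x^{-\gamma-1}. \tag{3}$$

We claim that $G(t)=e^{\gamma|t|/2}F(e^{|t|})$ is positive definite. Integration by parts gives
$$\widehat G(\xi)=\frac2{\xi^2}\int_{(0,\infty)}(1-\cos\xi t)\,dG'(t).$$
Put $\mu=1+\gamma/2$, $a=\ln x_h$ and $\phi(\xi)=\min(1,\xi^2/100)$. For large $h$ we have $a<0.244$ and $\mu^2<2.5$. The integral has three parts.

On $(a,\infty)$, the function $G''=\gamma'\mu^2e^{-\mu t}$ has integral greater than $1.23$. It contributes at least
$$1.23\big(1-(1+\xi^2/2.5)^{-1/2}\big)\ge1.03\,\phi(\xi),$$
where we used monotonicity and concavity in $\xi^2$.

On $(0,a)$, the function $G''=(1+\gamma')\frac{\gamma^2}4e^{\gamma t/2}-\gamma'\mu^2e^{\mu t}$ decreases and stays above $-3.4$. Since $1-\frac{\sin u}u\le\min(1.22,u^2/6)$, it contributes at least
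$$-3.4\int_0^{0.244}(1-\cos\xi t)\,dt\ge-1.02\,\phi(\xi).$$

The jump of $G'$ at $a$ tends to zero as $h\to\infty$, because the two pieces of $F$ are tangent in the limit. It contributes $o(1)\phi(\xi)$, uniformly in $\xi$.

Thus $\widehat G\ge0$ for large $h$, which proves the claim. Consequently there are vectors with
$$\langle y_j,y_k\rangle=(t_jt_k)^{-\gamma/2}G(\ln t_k-\ln t_j)=t_j^{-\gamma}F(t_k/t_j),\qquad j\le k .$$

The equalities in (2) follow from $F(\beta)=\beta^{-\gamma}$, and the last inequality follows from (3). By (3) and convexity of the second piece, the slopes of $F$ between consecutive grid points lie in $[-\gamma',0]$. This gives the middle inequality for $k\ge j$.

For $k\le j$, write $\langle y_k,y_j\rangle=t_j^{-\gamma}J(t_k/t_j)$, where $J(u)=u^{-\gamma}F(1/u)$. We have $J(u)=\gamma'u$ for $u\le1/x_h$. On $[1/x_h,1]$ the function $J$ is concave, since $\gamma<2\gamma'$. Also $J(u)\le\gamma'u$ at the points $u=\beta^{-i}$, and $J(1/\beta)=J(1)$. Hence the slopes of $J$ between consecutive such points lie in $[0,\gamma']$. This gives the middle inequality for $k<j$. □

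*Proof of Theorem 6.* Fix $h$ so large that $\alpha_h=\gamma/(2(2+\gamma))$ satisfies $\alpha_h<\alpha$ and $\frac12+2\alpha_h<r$. Then fix $\zeta\in(0,1)$ with
$$r(1-\zeta)/2>(1+\zeta)/4+\alpha_h. \tag{4}$$
Constants may depend on $h$ and $\zeta$. Let $K\to\infty$, and set
$$R=h^K,\qquad Q=(1+1/h)^K,\qquad D=\lceil RQ^{1+\zeta}\rceil,\qquad s=\lceil0.9\sqrt{DR}\,\rceil,\qquad m=3s .$$
Then $p:=s/D\to0$ and $q:=s/\sqrt{DR}\to0.9$. Put $\nu=\frac1{10}\sqrt{(\beta-1)/\gamma'}$. We may assume $\nu,p\le0.01$ and $0.85\le q\le0.95$.

*Bundles.* A bundle of size $R'$ over a unit vector $u$ is a set of $R'$ orthonormal vectors with sum $\sqrt{R'}\,u$. We place their components orthogonal to $u$ in a private subspace, orthogonal to everything else in the construction.

Suppose a residual $w$ has no component in this subspace. Then all atoms of the bundle have inner product $\langle w,u\rangle/\sqrt{R'}$ with $w$. Selecting them one after another uses this same coefficient each time and produces $w-\langle w,u\rangle u$. Meanwhile, the inner product with any other atom moves linearly from its initial to its final value.

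*The dictionary.* Take two copies of $\mathbb R^D$ and the span of the vectors $y_k$, all mutually orthogonal. Let $z_i=D^{-1/2}(1,\dots,1)$ in the $i$-th copy. The atoms are:

- for $i=1,2$, the standard basis of the $i$-th copy and a bundle of size $R$ over $z_i$, together called *block $i$*;
- for $0\le k<K$, a *slow* bundle of integer size $R_k=R(1+1/h)^k$ over $u_k=\Delta_k/\|\Delta_k\|$;
- a *trigger* bundle of size $R$ over $u=\sqrt{1-\nu^2}\,(4z_1+3z_2)/5-\nu y_0$.

Let $H$ be their span, and let $n=\sum_kR_k\asymp RQ$. Then $2D\le d\le N=(2+o(1))D$ and $M\le1/R\le d^{-1/2}$. Since $G$ decays exponentially and $\|\Delta_k\|\asymp\|y_k\|$, the Gram matrix of the $u_k$ has bounded norm. Therefore $\|\Phi\|\le C$ and $\rho\asymp1/d$.

By Chebyshev's inequality, all but $o(1)$ of the sets $T$ contain $s$ standard basis vectors from each copy. Let $f$ have coefficient $X=4$ on $s$ such vectors in the first copy, and $X=3$ on $s$ such vectors in the second.

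*The first stage.* Put $\kappa=\sqrt{R\gamma'/(\beta-1)}$, so that $u_k/\sqrt{R_k}=\Delta_k/(\kappa\ell_k)$. PGA begins by selecting the whole trigger bundle, at level $5q\sqrt{1-\nu^2}>4$. Indeed, during this stage the inner products with block atoms are at most 4 in modulus. By (2), those with slow atoms are at most $5\nu$.

The residual is now the sum of a vector in each copy of $\mathbb R^D$ and of $Ay_0$, where $A=5q\nu\sqrt{(1-\nu^2)R}$. We describe greedy runs for these three parts separately.

*The slow part.* By (2), the vector $Ay_j$ has inner product at most $A\Lambda_j/\kappa$ in modulus with every slow atom, with equality on bundle $j$. The numbers $\Lambda_j$ decrease. Hence selecting the slow bundles in order is a greedy run of $n$ steps, ending at $Ay_K$.

During bundle $j$, this part contributes at most $\nu A\Lambda_j/\sqrt R$ to the inner product with a trigger atom. This is one tenth of its own level.

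*A block.* The residual in a block equals $x$ on the $s$ chosen coordinates and $-pw/(1-p)$ on the others. Initially
$$x=X\big(1-(1-\nu^2)p\big),\qquad w=X(1-\nu^2)(1-p),$$
so $0.98x\le w\le x$. Let $a_i$ denote the inner product of the residual with $z_i/\sqrt R$. It starts at $q(x-w)=q\nu^2X$.

A *round* first selects the $s$ chosen coordinates, at level $x$, while $a_i$ moves linearly to $-qw$. It then selects the bundle over $z_i$, at level $qw$, while all coordinates stay at most $pw/(1-p)$ in modulus. Every step is therefore greedy within the block. The round replaces $(x,w)$ by $(pw,pw)$ and leaves $a_i=0$. It can then be repeated.

*Merging the runs.* At each step, advance the run with the highest current level $\lambda$. The three runs take place in orthogonal subspaces. Thus we get a realization of PGA, provided no trigger atom has inner product greater than $\lambda$ in modulus. That inner product is at most
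$$\tfrac45|a_1|+\tfrac35|a_2|+\tfrac1{10}\lambda. \tag{5}$$
Here $|a_i|\le\lambda$, because $a_i$ is an average of inner products with atoms of block $i$.

The levels of block 2 are $\frac34$ of those of block 1, and $qw>\frac34x$. So the blocks perform complete rounds alternately. During the first round of block 1 we have $\lambda\ge3$ and $|a_2|\le3\nu^2$. At all later times one of $a_1,a_2$ is zero. In both cases (5) is less than $\lambda$.

*The error.* After $n$ steps in total, the slow run has not finished. Since $\|f\|=5\sqrt s$,
$$\|f_n\|\ge A\|y_K\|=AQ^{-\alpha_h}\ge c\,Q^{-(1+\zeta)/4-\alpha_h}\|f\| .$$
On the other hand,
$$m/n\asymp Q^{-(1-\zeta)/2},\qquad n/d\asymp Q^{-\zeta},\qquad(m\rho)^{\frac12+\alpha}(m/n)^\alpha\asymp Q^{-(1+\zeta)/4-\alpha}.$$
The dimension $d$ is comparable to a fixed power of $Q$. The theorem now follows from $\alpha_h<\alpha$ and (4). □

## 5. Proofs

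Call an index set $S$ *$(\delta,\epsilon)$-shielded* if $\|\Phi_S^*\Phi_S-I\|\le\frac14$ and for every $w\in H$ there is $v\in H$ with
$$P_Sv=P_Sw,\qquad\|P_S^\perp v\|\le\delta\|w\|,\qquad|\langle v,\varphi_j\rangle|\le\epsilon|w|_*\quad(j\notin S).$$
The first condition implies
$$\|P_Sw\|\le\sqrt{2|S|}\,|w|_* . \tag{6}$$
Randomness enters only through the next lemma. Constants in Lemmas 8–10 are absolute.

**Lemma 8.** *If $\epsilon_m:=ML+\sqrt{m\rho L}$ is sufficiently small, then all but a fraction $CN^{-2}$ of the sets $T$ of size $m$ are $(8\sqrt{m\rho},\,C\epsilon_m)$-shielded.*

*Proof.* Let $E=\Phi^*\Phi-I$ and $p=m/N$. By [2, Theorem 3.1], if $M\ln N$ and $m\rho\ln N$ are below a suitable absolute constant, then $\|\Phi_T^*\Phi_T-I\|\le\frac14$ except with probability $216N^{-2}$.

We next show that, except with probability $CN^{-2}$,
$$\langle z,Ea\rangle\le2\sqrt{m\rho}\,\|z\|_2\|\Phi a\|+C\epsilon_m\|z\|_\infty\|a\|_1 \tag{7}$$
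for all $z$ supported on $T$ and all $a\in\mathbb R^N$.

For $t>0$, let $h_t(x)=\max_{|z|\le1}(zx-tz^2/2)$. This function is 1-Lipschitz, and $0\le h_t(x)\le x^2/(2t)$. Put
$$Z_t=\sup_{\|a\|_1\le1}\sum_{i=1}^N(\mathbf 1_T(i)-p)\,h_t((Ea)_i),\qquad\kappa=M+\sqrt{m\rho/\ln N}.$$
First let $T$ contain each index independently with probability $p$, and let $\xi_i$ be independent random signs. Symmetrization and the contraction principle [9, Lemma 6.3 and Theorem 4.12] each cost a factor 2 inside the exponential. They give
$$\mathbb Ee^{Z_t/(4\kappa)}\le\mathbb E\exp\Big(\frac1\kappa\max_j\Big|\sum_{i\in T}\xi_iE_{ij}\Big|\Big)\le2Ne^{m\rho/\kappa^2}\le2N^2 .$$
Here we used $|E_{ij}|\le\kappa$, $\sum_iE_{ij}^2\le N\rho$, and $\cosh x-1\le x^2$ for $|x|\le1$. Hence $\mathbb P(Z_t>24\kappa\ln N)\le2N^{-4}$.

This event is increasing in $T$, and $\mathbb P(|T|\ge m)\ge\frac12$. So passing to a uniform set of size $m$ at most doubles its probability. We may therefore assume that $Z_t\le C\epsilon_m$ for all $t=2^{-i}$ with $0\le i\le2L+1$.

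Normalize $\|z\|_\infty=\|a\|_1=1$. Since $h_t((Ea)_i)\le h_t((\Phi^*\Phi a)_i)+|a_i|$, we have
$$\langle z,Ea\rangle\le\frac t2\|z\|_2^2+\sum_{i\in T}h_t((Ea)_i)\le\frac t2\|z\|_2^2+\frac{m\rho}{2t}\|\Phi a\|^2+p+Z_t .$$
Let $t_*=\sqrt{m\rho}\,\|\Phi a\|/\|z\|_2\le1$, and take the smallest of the above values of $t$ with $t\ge t_*$. Then $t\le2t_*+N^{-2}$, and (7) follows because $p\le m\rho$.

As a function of $a$, the right side of (7) is the support function of a sum of two convex sets. Thus each $z$ supported on $T$ admits a representation
$$Ez=\Phi^*g+u,\qquad\|g\|\le2\sqrt{m\rho}\,\|z\|_2,\qquad\|u\|_\infty\le C\epsilon_m\|z\|_\infty .$$
Equivalently, $\Phi^*(\Phi z-g)=z+u$.

We correct the error on $T$ iteratively, in the manner of the golfing scheme [5]. Start with $z_0=\Phi_T^*w$. Given $z_i$, take $g_i,u_i$ as above and put $z_{i+1}=-u_i|_T$. Both the $\ell^2$ and the $\ell^\infty$ norm of $z_i$ are at least halved at each step. The vector $v=\sum_i(\Phi z_i-g_i)$ satisfies $\Phi_T^*v=z_0$ and
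$$\|P_T^\perp v\|\le\sum_i\|g_i\|\le8\sqrt{m\rho}\,\|w\|.$$
Its inner products with atoms outside $T$ are at most $\sum_i\|u_i\|_\infty\le C\epsilon_m|w|_*$ in modulus. □

To treat several scales at once, call $S_0\subset\dots\subset S_q$ an *$\eta$-chain* if each $S_i$ is $(\delta_i,\epsilon)$-shielded, where
$$\delta_0\ge N^{-1/2},\qquad L^2\sum_i\delta_i\le\eta,\qquad(q+1)L\epsilon\le\eta .$$
Initial segments of an $\eta$-chain are again $\eta$-chains. We always take $\eta$ sufficiently small. Write $P_i=P_{S_i}$ and $S_{-1}=\varnothing$, and define
$$\mathcal N_i(w)=2\sum_{t=0}^i\delta_t\|P_{t-1}^\perp w\|,\qquad\Theta(w)=L^2\mathcal N_q(w).$$

**Lemma 9.** *For an $\eta$-chain, any $w\in H$ and any $\psi=\sum_{j\notin S_i}a_j\varphi_j$,*
$$|\langle P_iw,\psi\rangle|\le\mathcal N_i(w)\,\|P_i^\perp\psi\|+\frac{2\eta}L\,|w|_*\|a\|_1 .$$

*Proof.* Put $w_{-1}=w$. For $t=0,\dots,i$, let $v_t$ be the vector that the shielding of $S_t$ assigns to $w_{t-1}$, and put $w_t=w_{t-1}-v_t$. Then $P_tw_t=0$ and $|w_t|_*\le(1+\epsilon)|w_{t-1}|_*$.

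Let $\Gamma=\sum_{t\le i}\|P_t^\perp v_t\|$. Since the sets are nested,
$$\|w_{t-1}\|=\|P^\perp_{t-1}w_{t-1}\|\le\|P^\perp_{t-1}w\|+\Gamma.$$
Multiplying by $\delta_t$ and summing gives $\Gamma\le\frac12\mathcal N_i(w)+\eta\Gamma$. So $\Gamma\le\mathcal N_i(w)$.

The vector $v=\sum_{t\le i}v_t$ has $P_iv=P_iw$ and $\|P_i^\perp v\|\le\Gamma$. For $j\notin S_i$,
$$|\langle v,\varphi_j\rangle|\le\big((1+\epsilon)^{i+1}-1\big)|w|_*\le\frac{2\eta}L|w|_* .$$
It remains to write $\langle P_iw,\psi\rangle=\langle v,\psi\rangle-\langle P_i^\perp v,P_i^\perp\psi\rangle$. □

For $\theta>0$, let $\tau(\theta)$ be the first time $k$ with $\lambda_k\le\theta$. For an interval of times $I=[a,b)$, put $\Delta_I=f_a-f_b$.

The next lemma bounds the damage done by wrong choices. Its proof combines comparison at times of low level, which goes back to Jones [6], with a Rademacher–Menshov splitting.

**Lemma 10.** *For an $\eta$-chain and any $f\in H$, let*
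$$R_i=\max\Big\{\sup_k\|P_i^\perp f_k\|,\ \Big(\sum_{k:\,j_k\notin S_i}\lambda_k^2\Big)^{1/2}\Big\}.$$
*Then $R_i\le(1+C\eta)\|P_i^\perp f\|+C\Theta(f)$ for all $i$. In particular, $\Theta(f_k)\le C\Theta(f)$ for all $k$.*

*Proof.* Assume $\|f\|=1$. Let $\theta_0$ be the power of 2 in $(\frac1{2N},\frac1N]$, and put $n=\tau(\theta_0)\le4N^2$. Below, $\theta$ runs over the $O(L)$ powers of 2 in $[\theta_0,1)$.

*Decomposing the residuals.* Let $k_\theta$ be the first time strictly after $k$ whose level is at most $\theta$. For $k<n$,
$$f_{k+1}=f_n+\sum_\theta(f_{k_{2\theta}}-f_{k_\theta}). \tag{8}$$

Fix $\theta$. The times of level at most $\theta$ cut $[\tau(2\theta),n)$ into half-open blocks. The times of level at most $2\theta$ cut each block into cells. Halve the list of cells of each block repeatedly, obtaining a binary tree of depth $O(L)$. Call $(I,I')$ a *pair* if $I$ and $I'$ are the left and right children of a node. If $\tau(2\theta)<\tau(\theta)$, add the *initial pair*
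$$I=[0,\tau(2\theta)),\qquad I'=[\tau(2\theta),\tau(\theta)).$$
The interval $[k_{2\theta},k_\theta)$ is the disjoint union of the $I'$ over the pairs with $k\in I$. Collecting the pairs for all $\theta$, we rewrite (8) as
$$f_{k+1}=f_n+\sum_{(I,I'):\,k\in I}\Delta_{I'} . \tag{9}$$

Label each member $I$ of a pair by its value $\theta_I$. Every time $k\in I$ has $\lambda_k>\theta_I/2$. For the first time of a block, this follows from $\lambda_{k+1}\le2\lambda_k$, and for other times it is immediate. Therefore
$$\sum_{I\ni k}\theta_I\le CL\lambda_k . \tag{10}$$
Let $\mathcal I$ list all members of pairs, with multiplicity, except the first members of initial pairs. Both endpoints of $I\in\mathcal I$ have level at most $2\theta_I$, so $|\Delta_I|_*\le4\theta_I$. Set
$$X_i^2=\sum_{I\in\mathcal I}\|P_i^\perp\Delta_I\|^2,\qquad Y_i^2=\sum_{I\in\mathcal I}\mathcal N_i(\Delta_I)^2 .$$
Minkowski's inequality gives $Y_i\le2\sum_{t\le i}\delta_tX_{t-1}$.

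*Bounding the increments.* Fix $i\geq-1$. Put $\psi_k=f_k-f_{k+1}$ if $j_k\notin S_i$, and $\psi_k=0$ otherwise. Write $\psi_I=\sum_{k\in I}\psi_k$ and $\ell_I=\sum_{k\in I}\|\psi_k\|$. Then $P_i^\perp\psi_I=P_i^\perp\Delta_I$, and Lemma 9 gives
$$\|P_i^\perp\Delta_I\|^2=\langle\Delta_I,\psi_I\rangle-\langle P_i\Delta_I,\psi_I\rangle\le C\theta_I\ell_I+\mathcal N_i(\Delta_I)\|P_i^\perp\Delta_I\| .$$
By (10), $\sum_I\theta_I\ell_I\le CLR_i^2$. Summing over $\mathcal I$, we obtain
$$X_i\le C\sqrt L\,R_i+Y_i . \tag{11}$$

*The energy balance.* Now let $i\ge0$. Since $f_{k+1}\perp\psi_k$,
$$\|P_i^\perp f_{k+1}\|^2+\|P_i^\perp\psi_k\|^2=\|P_i^\perp f_k\|^2+2\langle P_if_{k+1},\psi_k\rangle .$$
Lemma 9 with $w=\psi=\varphi_{j_k}$ gives $\|P_i^\perp\psi_k\|^2\ge(1-4\eta)\|\psi_k\|^2$. From time $n$ on, both the squared residuals and the sum of all remaining $\lambda_k^2$ are at most $\|f_n\|^2$. By (6), $\|f_n\|^2\le\|P_i^\perp f_n\|^2+2\delta_0^2$. Summing the identity therefore yields
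$$(1-4\eta)R_i^2\le\|P_i^\perp f\|^2+2\delta_0^2+2\max_{n'\le n}\sum_{k<n'}\langle P_if_{k+1},\psi_k\rangle . \tag{12}$$

By (9), the last sum equals
$$\langle P_if_n,\psi_{[0,n')}\rangle+\sum_{(I,I')}\langle P_i\Delta_{I'},\psi_{I\cap[0,n')}\rangle .$$
Apply Lemma 9 to each term. There are $O(L^2)$ pairs that are initial or whose interval $I$ is cut by $n'$. For these, and for the first term, bound the norm of $P_i^\perp\psi$ by $2R_i$. The Cauchy–Schwarz inequality and (10) show that the sum is at most
$$2R_i\,\mathcal N_i(f_n)+X_iY_i+CLR_iY_i+C\eta R_i^2 . \tag{13}$$

*Closing the estimates.* Put
$$W=L^2\sum_{t=0}^q\delta_t\,(R_{t-1}+X_{t-1}/L).$$
Each of $\delta_0$, $\mathcal N_i(f_n)$ and $LY_i$ is at most $2W$. Thus (11)–(13) give
$$(1-C\eta)R_i^2\le\|P_i^\perp f\|^2+CR_iW+CW^2.$$
Consequently
$$R_i\le(1+C\eta)\|P_i^\perp f\|+CW,\qquad R_i+X_i/L\le C(\|P_i^\perp f\|+W).$$
These bounds also hold for $i=-1$, where $R_{-1}=1$ and $Y_{-1}=0$. Substituting into the definition of $W$ gives $W\le C\Theta(f)+C\eta W$. Hence $W\le C\Theta(f)$, which proves the first assertion. The second follows from it and the definition of $\Theta$. □

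We now show that the damage is repaired at the rate of Theorem 1. Inequality (14) below is a perturbed form of the two-time comparison behind [8, 14]. We use it by integrating against a power weight.

**Lemma 11.** *Let $0<\alpha<\alpha_*$ and $\omega=\alpha/(\alpha+\frac12)$. There are $\eta,C>0$, depending only on $\alpha$, such that for every $\eta$-chain, every $f\in H$ and every $\theta>0$,*
$$\|P_q^\perp f_{\tau(\theta)}\|\le C\|P_q^\perp f\|+C\sup_{\theta'\ge\theta}(\theta/\theta')^\omega\,\Theta(f_{\tau(\theta')}).$$

*Proof.* Choose $0<\gamma<\gamma_*$ with $\gamma/(1+\gamma)>2\omega$. Put $x=x_*$ and $\mu=x-1+x^{-\gamma-1}$. For this fixed $x$, the product $\gamma\mu$ increases with $\gamma$ on $(0,\gamma_*]$, so $\gamma\mu<1$. Also $\mu\ge1/x$, because $x^{-\gamma}\ge1-\gamma(x-1)$ and $x>\gamma$.

In factors $1+C\eta$ below, the constant is absolute. Other constants may depend on $\gamma$ and $\eta$. Call step $k$ *wrong* if $j_k\notin S_q$, and set
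$$g_k=P_q^\perp f_k,\qquad b_k=\sum_{\text{wrong }l<k}\lambda_l,\qquad D_k=\sum_{\text{wrong }l\ge k}\lambda_l^2 .$$
Fix $\theta$, and write $\tau=\tau(\theta)$ and $\Omega=\Omega(\theta)=\|g_0\|+\Theta(f_\tau)$.

Let $\tau\le k\le l$. Any tail of a PGA run is again a PGA run. Lemma 10, applied from times $\tau$ and $k$, gives
$$\Theta(f_k),\ \Theta(f_l)\le C\Omega,\qquad\max(\|g_l\|,\sqrt{D_k})\le(1+C\eta)\|g_k\|+C\Omega .$$
Consider the identity
$$\|g_k\|^2=\langle g_k,g_k-g_l\rangle+\langle g_l,g_k-g_0\rangle+\langle g_l,g_0\rangle .$$
The two differences are projections of combinations of wrong atoms, with coefficient sums at most $b_l-b_k$ and $b_k$ in absolute value. Writing $g_k=f_k-P_qf_k$ and $g_l=f_l-P_qf_l$ and applying Lemma 9, we get
$$\|g_k\|^2\le(1+2\eta)\big(\lambda_k(b_l-b_k)+\lambda_lb_k\big)+C\Omega(\|g_k\|+\Omega).$$
It follows that
$$\max(\|g_k\|^2,D_k)\le(1+C\eta)\big(\lambda_k(b_l-b_k)+\lambda_lb_k\big)+C\Omega^2 . \tag{14}$$

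Define $\Lambda(t)=\lambda_k$ on $[b_k,b_{k+1})$ for each wrong $k$, and $\Lambda(t)=0$ for $t\ge\sup_k b_k$. Let $A(t)=\int_t^\infty\Lambda$. For $b_\tau\le t<\sup_k b_k$, apply (14) to the steps $k,l$ whose intervals contain $t$ and $xt$. If there is no such $l$, let $l\to\infty$. We have
$$A(t)=D_k-\lambda_k(t-b_k),\qquad b_l-b_k\le(x-1)t+(t-b_k).$$
Hence, for all $t\ge b_\tau$,
$$A(t)\le(1+C\eta)\,t\,\big((x-1)\Lambda(t)+\Lambda(xt)\big)+C\Omega^2 . \tag{15}$$

Let $t_0=b_\tau$, $t_1>2t_0$ and $U=\int_{t_0}^{t_1}A(t)t^{\gamma-1}dt$. Then
$$V:=\int_{t_0}^{t_1}\Lambda(t)t^\gamma dt=\gamma U+A(t_0)t_0^\gamma-A(t_1)t_1^\gamma,$$
$$\int_{t_0}^{t_1}\Lambda(xt)t^\gamma dt\le x^{-\gamma-1}V+x^{-1}A(t_1)t_1^\gamma .$$
Multiply (15) by $t^{\gamma-1}$ and integrate. Since $\mu\ge1/x$, the terms with $A(t_1)$ can be dropped, leaving
$$U\le(1+C\eta)\,\mu\,\big(\gamma U+A(t_0)t_0^\gamma\big)+C\Omega^2t_1^\gamma .$$
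Fix $\eta$ so that $(1+C\eta)\mu\gamma<1$. As $A$ is nonincreasing, $U\ge cA(t_1)t_1^\gamma$. By (14) with $k=l=\tau$, we have $A(t_0)\le C(\theta t_0+\Omega^2)$. Therefore
$$A(t_1)\le C\theta t_0\,(t_0/t_1)^\gamma+C\Omega^2 . \tag{16}$$

Now let $J>1$ and $t'=b_{\tau(\theta/J)}$. All steps before $\tau(\theta/J)$ have level above $\theta/J$, so $A(t'/2)\ge\theta t'/(2J)$. If $t'>4t_0$, then (16) shows that either $t'\le CJ^{1/(1+\gamma)}t_0$ or $\theta t'/J\le C\Omega^2$. In every case, the function $e(\theta)=\theta b_{\tau(\theta)}$ satisfies
$$e(\theta/J)\le CJ^{-\gamma/(1+\gamma)}e(\theta)+C\Omega(\theta)^2,$$
with $C$ independent of $J$.

Choose $J$ so that the first coefficient is at most $\frac12J^{-2\omega}$. Since $e(\theta)=0$ for large $\theta$, iteration gives
$$e(\theta)\le C\sup_{\theta'\ge\theta}(\theta/\theta')^{2\omega}\Omega(\theta')^2 .$$
Finally, (14) with $k=l=\tau$ gives $\|g_\tau\|^2\le C(e(\theta)+\Omega(\theta)^2)$. □

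We also need an elementary fact about a nonincreasing nonnegative sequence $F_k$. For $a,\kappa>0$,
$$F_{k+1}\le F_k-\kappa F_k^{1+1/a}\ \text{ for at least $n/2$ indices }k<n\quad\Longrightarrow\quad F_n\le C_a(\kappa n)^{-a}. \tag{17}$$
Indeed, if $F_n>0$, each such step increases $F_k^{-1/a}$ by at least $\kappa/a$.

In the remaining proofs, put $F_k=\|f_k\|^2$ and $u(\theta)=\|f_{\tau(\theta)}\|$. Note that $\|f_k\|\le u(\theta)$ whenever $\theta\ge\lambda_k$. We first fix $\eta$ from Lemma 11 and then take $c$ in (1) sufficiently small. Since $\rho\geq 1/N$, this also forces $N$ to be large.

*Proof of Theorem 3.* By Lemma 8, all but a fraction $1/N$ of the sets $T$ form an $\eta$-chain with $q=0$. For this chain $\Theta(w)=\delta\|w\|$, where $\delta=16L^2\sqrt{m\rho}$.

Normalize $\|f\|=1$, write $\sigma=\sigma_T(f)$, and let
$$v(\theta)=\sup_{\theta'\ge\theta}(\theta/\theta')^\omega u(\theta').$$
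By (6) and Lemma 11,
$$u(\theta)\le\min(1,\sqrt{2m}\,\theta)+C\sigma+C\delta v(\theta). \tag{18}$$
We have $\min(1,y)\le y^\omega$, and $(\theta/\theta')^\omega v(\theta')\le v(\theta)$ for $\theta'\ge\theta$. So (18) implies
$$v(\theta)\le(\sqrt{2m}\,\theta)^\omega+C\sigma+C\delta v(\theta).$$
For small $c$ the last term can be absorbed. Substituting back into (18), we get for every $k$
$$\|f_k\|\le C_1\big(\sigma+\sqrt m\,\lambda_k+\delta(\sqrt m\,\lambda_k)^\omega\big).$$

If $\|f_n\|\le3C_1\sigma$, we are done. Otherwise each $k<n$ satisfies at least one of
$$\lambda_k^2\ge c'F_k/m,\qquad\lambda_k^2\ge c'm^{-1}\delta^{-2/\omega}F_k^{1+1/(2\alpha)} .$$
One of these holds at least $n/2$ times. In the first case $\|f_n\|\le e^{-c'n/(4m)}$. In the second, (17) gives $\|f_n\|\le C\delta^{1+2\alpha}(m/n)^\alpha$. □

*Proof of Theorem 4.* Choose $0<\alpha<\alpha_*$ with $r<\frac12+2\alpha$, and let $\omega$ be as in Lemma 11. There is a number $a$ with
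$$0<a\le\tfrac12,\qquad a<r,\qquad\omega(r+\tfrac12)+a\ge r. \tag{19}$$
If $r>\frac12$, take $a=\frac12$, for which the last condition is exactly $r\le\frac12+2\alpha$. Otherwise take $a$ close to $r$.

Let $q=\lfloor\log m\rfloor$, and let $S_i$ consist of the first $2^i$ atoms. By Lemma 8, for all but a fraction $1/N$ of the orderings these sets form an $\eta$-chain with
$$L^2\delta_i\le8\sqrt c\,(2^i/m)^a.$$
Put
$$v(\theta)=\sup_{\theta'\ge\theta}(\theta/\theta')^\omega\Theta(f_{\tau(\theta')}).$$
Lemma 11, applied to initial segments of the chain, gives
$$\|P_i^\perp f_{\tau(\theta)}\|\le C(2^{-ir}+v(\theta)).$$
This also holds trivially for $i=-1$.

Write $\theta=s^{-r-1/2}$ with real $0<s\le m$. If $s\ge1$, choose $i$ with $2^i\le s<2^{i+1}$ and apply (6). This gives
$$u(\theta)\le C(s^{-r}+v(\theta)), \tag{20}$$
which is trivial for $s<1$. Combining the last two bounds,
$$\Theta(f_{\tau(\theta)})\le C\sqrt c\sum_{i=0}^q\Big(\frac{2^i}m\Big)^a\big(\max(2^i,s)^{-r}+v(\theta)\big)\le C\sqrt c\,\big((s/m)^as^{-r}+v(\theta)\big).$$

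For $\theta'=(s')^{-r-1/2}\ge\theta$, condition (19) gives
$$(\theta/\theta')^\omega(s'/m)^a(s')^{-r}=(s'/s)^{\omega(r+1/2)+a-r}(s/m)^as^{-r}\le s^{-r}.$$
Taking the supremum, we find $v(\theta)\le C\sqrt c\,(s^{-r}+v(\theta))$. For small $c$, this and (20) imply $u(\theta)\le Cs^{-r}$.

Now take $\theta=\max(\lambda_k,m^{-r-1/2})$. For every $k$ we obtain
$$\|f_k\|\le C_2\max\big(\lambda_k^{r/(r+1/2)},\,m^{-r}\big).$$
Thus either $\|f_n\|\le C_2m^{-r}\le C_2n^{-r}$, or $\lambda_k^2\ge c'F_k^{1+1/(2r)}$ for all $k<n$. In the latter case (17) gives $\|f_n\|\le Cn^{-r}$. □
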